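# A Quasi-Polynomial Approximation Scheme for the Network Restoration Problem in Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The network restoration problem asks for the cheapest integral spare capacity that allows the working flow of any one failed edge to be rerouted between its end points. We show that on planar networks, with one facility type and no existing spare capacity, the problem can be solved to within a factor $1+\varepsilon$ in quasi-polynomial time for every fixed $\varepsilon>0$. Costs and demands are arbitrary and may be given in binary. It follows that one can separate over the convex hull of feasible solutions, up to the same factor, in quasi-polynomial time. The scheme extends to any fixed number of facility types with divisible capacities and length-proportional prices, in time quasi-polynomial in the network size and the largest demand. The main tool is a decomposition of the planar dual into paths that can be enclosed in inexpensive protection rings.

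## 1. Introduction

A carrier protects a transport network against cable cuts by holding spare capacity on its links. Three features make this capacity hard to plan. It is bought in whole facilities, the flows to be protected can differ by orders of magnitude, and a failed link loses its own spare capacity along with its working flow. On the other hand, cables follow the geography, so many transport networks are planar or nearly so. This paper asks how much planarity helps.

Magnanti and Wang [18] introduced the $Q$-subset inequalities for the problem. They showed that these inequalities complete the description of the convex hull for parallel path networks, and they solved that case in polynomial time. They viewed it as a model of a single cut in a larger network, and also proposed an extension to two facility types. Balakrishnan, Magnanti, Sokol and Wang [1, 2] developed cutting plane methods for one and several facility types, and Bienstock and Muratore [4] studied related cut polyhedra. Chekuri et al. [7] gave a constant factor approximation for a variant with one backup path per edge.

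With unit costs and demands, the problem is to find a smallest 2-edge-connected spanning subgraph. It is therefore APX-hard in general networks [10] and strongly NP-hard in planar ones [11]. Two planar cases with demands in $\{0,1\}$ have polynomial time approximation schemes. Berger and Grigni [3] treated the case in which every demand is 1. Klein, Mathieu and Zhou [14] treated the case in which the edges with demand 1 have cost zero. For related planar design problems, schemes are known for requirements of at most two with edge duplication [5], for a uniform requirement with edge duplication [9], and for a uniform requirement with bounded cost ratio [20].

Cohen-Addad, Le, Pilipczuk and Pilipczuk [8], and recently Le [15], embed planar metrics into graphs of small treewidth and so obtain quasi-polynomial schemes for many problems. These embeddings do not apply directly to restoration, because several edges of the host graph may use one physical edge and fail together. We know of no earlier approximation scheme for planar restoration with general demands.

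In this paper we give such a scheme. For a planar network with $m$ edges, one facility type and no existing spare capacity, it finds a feasible solution within a factor $1+\varepsilon$ of the optimum. Its running time is $2^{\mathrm{poly}(\log m,\,1/\varepsilon)}$ times a polynomial in the input length. We also treat economies of scale with length-proportional prices, in which case $\log m$ is replaced by $\log(md^*)$, where $d^*$ is the largest demand. For a fixed number of facility types with divisible capacities we restore all of the flow. For an arbitrary catalog we restore a fraction $1-\varepsilon$ of every demand. Theorem 6.1 states these results.

The proof uses several known ideas:

- separators made of shortest paths [17], with the square root bound for Voronoi diagrams used by Marx and Pilipczuk [19];
- region growing [16];
- Räcke's method of converting a guarantee for every length function into a guarantee for every edge [21];
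- the use of many balanced separators, each of which rarely affects a given edge [8];
- the distinction between cuts that stay in a subproblem and cuts that cross purchased edges [20].

The new element is the decomposition of Theorem 3.1. Its error is a linear function of the costs paid by the unknown optimal solution. It therefore needs no spanner, and it applies to demands of all sizes at once.

Section 2 gives the model and its planar dual. Section 3 proves the decomposition theorem, and Section 4 solves the contracted problem that the decomposition produces. Section 5 combines the two when there are few distinct demands. Section 6 removes that restriction, and Section 7 concludes.

## 2. Problem Description

### 2.1. Assumptions

The network $G=(N,E)$ is undirected and planar. It has $m$ edges, and parallel edges are allowed. We assume the following.

(1) Edge $e$ has an integer demand $d_e\ge0$ and a rational cost $c_e\ge0$. We write $d^*=\max_e d_e$ and assume $d^*\ge1$.

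(2) Edges fail one at a time. The demand of the failed edge is rerouted between its end points, on any number of paths and with no routing cost.

(3) There is no spare capacity initially.

(4) Installing $a$ units on edge $e$ costs $c_e\,g(a)$. The function $g:\mathbb Z_+\to\mathbb Q_+$ is nondecreasing and subadditive, with $g(0)=0$ and $g(1)=1$.

The *single facility* model of [18] has $g(a)=a$. More generally, suppose that a facility of type $j$ has capacity $u_j$ and costs $c_e\kappa_j$ on edge $e$, with $\kappa_j>0$. Let $g(a)$ be the least total price of facilities with total capacity at least $a$. After scaling, this function satisfies (4).

Capacity above $d^*$ on an edge can always be discarded, so the algorithms need only the values $g(0),\dots,g(d^*)$. All running times below omit a factor polynomial in the input length.

### 2.2. The cutset model and its planar dual

For a vector $y$ and an edge set $A$, let $y(A)=\sum_{e\in A}y_e$. By the max-flow min-cut theorem, the problem is the following.

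**Model (NRP).** Minimize $\mathrm{cost}(y)=\sum_e c_e\,g(y_e)$ over $y\in\mathbb Z_+^E$, subject to

$$y(K-f)\ge d_f\quad\text{for every cutset } K \text{ and every } f\in K. \tag{2.1}$$

We write OPT for the optimal value. We may assume that $G$ is connected. We may also assume that it has no bridge: a bridge with positive demand makes the problem infeasible, and any other bridge can be contracted.

It suffices to impose (2.1) on minimal cutsets. These are exactly the cycles of the planar dual $H$, which has no loops. Thus (2.1) becomes

$$y(C-f)\ge d_f\quad\text{for every cycle } C \text{ of } H \text{ and every } f\in C. \tag{2.2}$$

Sections 3 to 5 treat (2.2) on an arbitrary loopless planar graph $H$. This problem is always feasible and splits over connected components. The restriction of a feasible solution to a subgraph is feasible for that subgraph.

**Example 2.1.** The dual of the two-node parallel edge network of [18] is a single cycle. In general, passing to a subgraph of $H$ corresponds to aggregating nodes of $G$.

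For $U\subseteq V(H)$, let $E[U]$ be the set of edges with both ends in $U$, and let $\delta(U)$ be the set with exactly one end in $U$. In $G$, the set $\delta(U)$ is a union of edge-disjoint rings.

## 3. Path Systems

A *path system* $\mathcal P$ in $H$ consists of vertex-disjoint paths that cover $V(H)$. A path is *proper* if it has at least one edge. Each proper path $Z$ comes with a vertex set $U_Z\supseteq V(Z)$, called its *envelope*. Envelopes may overlap. We write $H/\mathcal P$ for the graph obtained by contracting every path, keeping loops and parallel edges.

The algorithm will move the capacity of $Z$ to the rings $\delta(U_Z)$ and solve a separate problem inside the envelopes. When $c>0$, we measure the resulting charge to edge $e$ by its *load*

$$L_e(\mathcal P)=\bigl|\{Z: e\in E[U_Z]\}\bigr|+\sum_{Z:\,e\in E(Z)}\frac{c(\delta(U_Z))}{c_e}, \tag{3.1}$$

where $Z$ ranges over proper paths.

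**Theorem 3.1.** *Let $H$ be a connected loopless planar graph with $m\ge1$ edges, and let its costs be positive with largest ratio at most $\Phi$. Let $0<\eta\le1$ and $\ell=\log_2(2m\Phi)$. In time $2^{\mathrm{poly}(\ell,1/\eta)}$ we can find a list of $O(m\log 2m)$ path systems such that*

*(i) each graph $H/\mathcal P$ comes with a tree decomposition whose bags have size $O(\ell^4/\eta)$; and*

*(ii) for every edge $e$, the average of $L_e(\mathcal P)$ over the list is at most $\eta$.*

The proof requires two lemmas and two standard facts. First, a planar graph on $n$ vertices has treewidth $O(\sqrt n)$, as a consequence of [17]. Second, for any nonnegative vertex weights, a tree decomposition has a bag whose removal leaves at most half of the weight in each component.

In a rooted forest, a *root path* is the path from a vertex to the root of its tree.

**Lemma 3.2.** *Let $J$ be a planar graph, $F$ a rooted spanning forest of $J$ with $s$ trees, and $R\subseteq V(J)$. There are $O(\sqrt s)$ root paths whose removal leaves at most $|R|/2$ vertices of $R$ in each component.*

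**Proof.** We may assume that $J$ has $n\ge4$ vertices. Delete loops and parallel edges, keeping $F$, and add edges to obtain a simple plane triangulation. Let $D$ be the graph whose nodes are the triangles, with two triangles adjacent when they share an edge not in $F$.

Since $F$ has no cycle, $D$ is connected. It has $2n-4$ nodes and $2n-6+s$ edges, so it is a tree plus $s-1$ edges. Repeatedly deleting nodes of degree one and suppressing nodes of degree two leaves a planar multigraph with at most $2s$ nodes. Reversing these operations cannot increase the treewidth beyond the larger of 2 and its previous value. Hence $D$ has treewidth $O(\sqrt s)$.

Assign each vertex of $R$ to one incident triangle. Choose a set $T$ of $O(\sqrt s)$ triangles such that each component of $D-T$ receives at most $|R|/2$ vertices. Let $X$ be the vertex set of the root paths that start at corners of triangles in $T$.

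We claim that for each $v\notin X$, all triangles at $v$ lie in one component of $D-T$. No descendant of $v$ is in $X$, so we may use induction from the leaves. No triangle at $v$ belongs to $T$. Consider two consecutive triangles around $v$. If their common edge is not in $F$, they are adjacent in $D$. If it leads to a child of $v$, they lie in one component by induction. The only remaining edge is the one to the parent of $v$. Since the triangles are cyclically ordered, this one exception does not separate them, and the claim follows.

Adjacent vertices share a triangle. Thus all triangles that meet one component of $J-X$ lie in one component of $D-T$. ■

**Lemma 3.3.** *In the setting of Theorem 3.1, let $\mu$ be a probability vector on the edges with $\mu_e\ge1/(2m)$ for all $e$. In time $2^{\mathrm{poly}(\ell,1/\eta)}$ we can find one path system that satisfies (i) and $\sum_e\mu_eL_e(\mathcal P)\le\eta$.*

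**Proof.** Give edge $e$ the length $x_e=\mu_e/c_e$, and regard it as a continuous segment of that length. All distances and balls refer to this metric on $H$. By (3.1),

$$\sum_e\mu_eL_e(\mathcal P)=\sum_{Z\text{ proper}}\Bigl(\mu(E[U_Z])+x(Z)\,c(\delta(U_Z))\Bigr). \tag{3.2}$$

We construct the paths recursively, beginning with the region $V(H)$. In a region $R$ we choose at most $w$ disjoint paths whose removal from $H[R]$ leaves components with at most $|R|/2$ vertices each. These components are the regions of the next level. There are at most $h=\lfloor\log_2 2m\rfloor+1$ levels. We fix $w$ and a second integer $k$ in Step 4.

Consider a region $R$. Let $\mathcal A$ be the set of paths chosen for its ancestors. Then $|\mathcal A|\le wh$, and every neighbor of $R$ outside $R$ lies on a path of $\mathcal A$. Let $E_R$ be the set of edges with at least one end in $R$, and put $\tau=\mu(E_R)/k$.

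*Step 1: Centers.* For each $e\in E_R$, spread mass $\mu_e$ uniformly along $e$, so that its density is $c_e$. Place a further mass $\mu_e$ at one end of $e$. The total mass is $2k\tau$.

For $v\in R$, let $\rho(v)$ be the least radius for which the closed ball around $v$ has mass at least $\tau$. The open ball of that radius has mass at most $\tau$. Scan $R$ in nondecreasing order of $\rho$, and select $v$ if its closed ball is disjoint from the balls already selected. The selected set $S$ satisfies $1\le|S|\le2k$. Every $v\in R$ has $\mathrm{dist}(v,S)\le2\rho(v)$. Therefore

$$\text{the open ball of radius } \mathrm{dist}(v,S)/2 \text{ around } v\in R \text{ has mass at most }\tau. \tag{3.3}$$

*Step 2: Paths.* Let $S'$ consist of $S$ and the vertices of the paths in $\mathcal A$. Put $a(v)=\mathrm{dist}(v,S')$, and take a shortest path forest of $H$ rooted at $S'$. Contracting the paths in $\mathcal A$ gives a planar graph with a rooted spanning forest of at most $2k+wh$ trees. Apply Lemma 3.2 to this forest and $R$.

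A root path ends at its first vertex in $S'$, so its part in $R$ is an initial subpath, possibly empty. Keep only these parts, and stop each one just before it meets an earlier one. Root paths coincide once they meet, so this makes the parts disjoint without changing the set of vertices that they cover.

Cut each part into pieces according to the intervals $[(4/3)^i,(4/3)^{i+1})$ that contain the values $a(v)$. A vertex with $a(v)=0$ forms a piece by itself. The positive values of $a$ differ by a factor of at most $2m^2\Phi$, so each part gives $O(\ell)$ pieces. These pieces are the paths chosen for $R$. For an absolute constant $C_0$, their number is at most

$$C_0\,\ell\sqrt{2k+wh}. \tag{3.4}$$

*Step 3: Envelopes.* Let $Z$ be a proper piece. Let $v$ be its vertex with the largest value of $a$, and put $\alpha=a(v)$. Along a root path, $a$ decreases by the length of each edge. Hence $x(Z)\le\alpha/4$.

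For $\rho<\alpha/2$, let $U(\rho)$ be the set of vertices at distance less than $\rho$ from $v$. It lies in $R$, since every path from $v$ that leaves $R$ meets $S'$. Since $\alpha\le\mathrm{dist}(v,S)$, statement (3.3) shows that the open ball of radius $\alpha/2$ around $v$ has mass at most $\tau$. The point masses in this ball give $\mu(E[U(\rho)])\le\tau$.

For any edge $e$, the radii $\rho<\alpha/2$ with $e\in\delta(U(\rho))$ form an interval no longer than the part of $e$ inside the ball. The spread masses therefore give

$$\int_0^{\alpha/2}c\bigl(\delta(U(\rho))\bigr)\,d\rho\le\tau .$$

Choose $\rho\in(\alpha/4,\alpha/2)$ with $c(\delta(U(\rho)))\le4\tau/\alpha$, and set $U_Z=U(\rho)$. This set contains $V(Z)$, and $Z$ contributes at most $2\tau$ to (3.2).

*Step 4: Parameters.* Distinct regions of one level are disjoint and nonadjacent, so their sets $E_R$ are disjoint. Thus (3.2) is at most $2wh/k$. Set

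$$w=\lceil 7C_0^2\ell^2h/\eta\rceil,\qquad k=\lceil 2wh/\eta\rceil .$$

Then (3.2) is at most $\eta$. Moreover $2k+wh\le7wh/\eta$, so (3.4) is at most $w$, as the construction requires.

To each region assign the bag of all paths chosen for it or for its ancestors. These bags form a tree decomposition of $H/\mathcal P$, and each has size at most $wh=O(\ell^4/\eta)$. The root paths in Step 2 can be found by enumeration within the stated time. The other steps take polynomial time. ■

**Proof of Theorem 3.1.** Let $\eta'=\eta/6$, and begin with weight 1 on every edge. Perform $T=m\lceil\ln 2m\rceil$ rounds. In each round, let $p$ be the vector of normalized weights, and apply Lemma 3.3 with $\eta'$ and $\mu_e=p_e/2+1/(2m)$. Add the resulting system to the list. Its loads satisfy

$$\sum_ep_eL_e\le2\eta'\qquad\text{and}\qquad z_e:=\frac{L_e}{2m\eta'}\le1\ \text{ for all } e .$$

Multiply the weight of each edge $e$ by $1+z_e$.

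The total weight grows by a factor of at most $1+1/m$ in each round. It therefore ends at no more than $m\exp(T/m)\le\exp(2T/m)$. Since $2^z\le1+z$ on $[0,1]$, the values $z_e$ of any one edge sum to at most $3T/m$ over all rounds. The average load of that edge is at most $6\eta'=\eta$. ■

## 4. The Contracted Problem

### 4.1. Formulation

Fix a path system $\mathcal P$. We call the edges outside its paths *links*. The nodes of $H/\mathcal P$ are the paths, and its edges are the links. We reserve the word *vertex* for $H$.

Let $Q$ be a cycle of $H/\mathcal P$, possibly a loop. It attaches to each of its nodes $Z$ at two vertices, which may coincide. Inserting the subpath of $Z$ between these vertices, for every $Z$ on $Q$, gives a cycle of $H$. We call this cycle the *lift* of $Q$.

The contracted problem has a variable $y_e\in\{0,\dots,d^*\}$ for each link and a variable $r_Z\in\{0,\dots,d^*\}$ for each proper path. We put $y_e=0$ on path edges and $r_Z=0$ on one-vertex paths. The length of $Q$ is $\lambda(Q)=y(Q)+\sum_{Z\in Q}r_Z$.

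**Model (CP).** Minimize

$$\sum_{e}c_e\,g(y_e)+\sum_{Z\text{ proper}}c(\delta(U_Z))\,g(r_Z)$$

subject to

$$\lambda(Q)-y_f\ge d_f\quad\text{for every cycle } Q \text{ of } H/\mathcal P \text{ and every edge } f \text{ of its lift}. \tag{4.1}$$

The contracted edges thus keep their demands. Let $H_{\mathcal P}$ be the subgraph of $H$ formed by the edges in $\bigcup_ZE[U_Z]$.

**Proposition 4.1.** *(a) If $y^*$ is feasible for $H$, the optimal value of (CP) is at most*

$$\mathrm{cost}(y^*)+\sum_{Z\text{ proper}}c(\delta(U_Z))\sum_{e\in E(Z)}g(y^*_e).$$

*(b) Let $(y,r)$ be feasible for (CP), and let $y'$ be feasible for $H_{\mathcal P}$ and zero elsewhere. With $\chi$ denoting an incidence vector,*

$$\hat y=y+y'+\sum_{Z\text{ proper}}r_Z\,\chi^{\delta(U_Z)} \tag{4.2}$$

*is feasible for $H$. Its cost is at most $\mathrm{cost}(y')$ plus the objective value of $(y,r)$.*

**Proof.** (a) We may assume $y^*\le d^*$. Use $y^*$ on the links, and put $r_Z=\min\{y^*(Z),d^*\}$. If some node of $Q$ has $r_Z=d^*$, then (4.1) holds. Otherwise it follows from (2.2) for the lift of $Q$. Subadditivity of $g$ gives the cost bound.

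(b) The cost bound again follows from subadditivity. Let $C$ be a cycle of $H$, and let $f\in C$. If all vertices of $C$ lie in one envelope, then $C$ is a cycle of $H_{\mathcal P}$, and $y'(C-f)\ge d_f$.

Suppose that no envelope contains $C$. For each proper path $Z$ that meets $C$, the cycle has vertices both inside and outside $U_Z$. It therefore has at least two edges in $\delta(U_Z)$, and one of them differs from $f$. Hence

$$\hat y(C-f)\ge y(C-f)+\sum_{Z\text{ meeting }C}r_Z. \tag{4.3}$$

Now contract all path edges other than $f$. The path $C-f$ becomes a walk between the ends of $f$. Choose a path within this walk between the same ends, and add $f$ to close a cycle. If $f$ is a path edge, contract it as well. The result is a cycle $Q$ of $H/\mathcal P$ whose links belong to $C$ and whose lift contains $f$. Every node of $Q$ meets $C$. The right side of (4.3) is therefore at least $\lambda(Q)-y_f\ge d_f$. ■

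### 4.2. Solving the contracted problem

**Theorem 4.2.** *Suppose that the demands take at most $q$ distinct values, and that $H/\mathcal P$ is given with a tree decomposition whose bags have size at most $b$. Then (CP) can be solved exactly in time $2^{\mathrm{poly}(b,\,q,\,\log(2md^*))}$.*

**Proof.** A path may have many vertices, and (4.1) depends on where a cycle attaches to it. We first reduce this information to a few vertex sets per path.

*Splits.* Fix a path $Z$ and a demand value $\theta$. Delete the edges of $Z$ with demand at least $\theta$, and number the resulting components in binary. Each binary digit divides $V(Z)$ into two classes $X$ and $X'$. We call $(X,X',\theta)$ a *split* of $Z$. Two vertices of $Z$ have an edge of demand at least $\theta$ between them if and only if some split with value $\theta$ separates them.

Walks in $H/\mathcal P$ will be measured by adding $y$ over their links and $r$ over their interior nodes, with multiplicity. Each end of a walk attaches at a definite vertex of $H$. All lengths are nonnegative, so walks can be shortened to paths, and (4.1) is equivalent to the following tests.

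* **Link test for $f$.** If $f$ joins distinct nodes $Z$ and $W$, every $Z$–$W$ walk that avoids $f$ has length at least $d_f-r_Z-r_W$. If $f$ is a loop at $Z$, then $r_Z\ge d_f$.
* **Path test for $Z$.** For every split $(X,X',\theta)$ of $Z$, every walk that leaves $Z$ at a vertex of $X$ and first returns at a vertex of $X'$ has length at least $\theta-r_Z$.

The *terminals* of $Z$ are the set $V(Z)$ and the classes of its splits. There are $O(q\log 2m)$ of them.

*A hierarchy of link sets.* We may assume that there is a link, and we set $r_Z=0$ at nodes with no links. Any set $A$ of at least two links can be divided into two parts of size at most $2|A|/3$ that share at most $b$ nodes. To see this, attach each link as a leaf to a bag containing its ends, and duplicate bags until the tree has maximum degree three. Some tree edge then has at least a third of $A$ on each side.

Repeating this division gives a binary tree of link sets, of depth $O(\log 2m)$. Its root is the set of all links and its leaves are single links. Let $\partial A$ be the set of nodes incident both with a link in $A$ and with a link outside $A$. Each division adds at most $b$ such nodes, so $|\partial A|=O(b\log 2m)$.

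A node is *owned* by the smallest set of the hierarchy that contains all of its links. A set $A$ with two children owns exactly the nodes outside $\partial A$ that its children share. A leaf owns at most two nodes.

*Tables.* An *$A$-route* is a nonempty walk on links of $A$ whose end nodes are in $\partial A$ and whose interior nodes are not. For terminals $X,X'$ of nodes in $\partial A$, let $T_A(X,X')$ be the least length of an $A$-route that starts in $X$ and ends in $X'$. Values above $d^*$, including $\infty$, are replaced by $d^*$. The table $T_A$ has $O(b^2q^2\log^4 2m)$ entries.

Let $A$ have children $A_1$ and $A_2$. Breaking an $A$-route at the nodes owned by $A$ gives a sequence of $A_1$-routes and $A_2$-routes. Conversely, a concatenation of such routes at nodes owned by $A$, with both ends in $\partial A$, is an $A$-route. Thus shortest path computations determine $T_A$ from $T_{A_1}$, $T_{A_2}$ and the values of $r$ at the nodes owned by $A$. Truncation at $d^*$ does not affect this.

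*Performing the tests.* Assign the link test for $f$ to the leaf $\{f\}$. Assign the path test for $Z$ to any leaf $\{e\}$ with $e$ incident with $Z$.

Consider a leaf $\{e\}$, and let $B_1,\dots,B_j$ be the siblings of the sets on the path from the root to this leaf. They partition the links other than $e$. Let $\mathcal B$ consist of the ends of $e$ and the nodes of all the sets $\partial B_i$. Each node of $\mathcal B$ is owned by the leaf or by one of its ancestors.

A walk between nodes of $\mathcal B$ breaks, at its visits to $\mathcal B$, into $B_i$-routes and traversals of $e$. An interior node of a $B_i$-route has all of its links in $B_i$, so it is not in $\mathcal B$. In particular, such a route cannot pass through an end of $e$. Every test assigned to $\{e\}$ is therefore a shortest path computation that uses only $y_e$, the tables $T_{B_i}$, and the values of $r$ on $\mathcal B$.

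*The recursion.* A call for a set $A$ receives three inputs: a required table $T_A$, the values of $r$ at nodes owned by proper ancestors of $A$, and tables for the siblings of $A$ and of its ancestors. It chooses $y$ on $A$, and $r$ at the nodes owned by $A$ or its descendants. It returns the cheapest choice that produces the required table and passes all tests assigned to leaves under $A$, or reports that none exists.

At a leaf, enumerate the at most three variables. At any other set, enumerate the values of $r$ at the nodes that it owns, together with all pairs of child tables that produce $T_A$. Once these are fixed, the two children give independent calls. By induction, every call returns the correct answer. The call for the root, whose table is empty, solves (CP).

Each call makes $(d^*+1)^{O(b^2q^2\log^4 2m)}$ further calls, and the depth is $O(\log 2m)$. This gives the time bound. ■

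**Example 4.1.** Let $Z$ have vertices $z_1,z_2,z_3,z_4$ and edge demands $5,2,7$, in that order. For $\theta=5$, the components are $\{z_1\}$, $\{z_2,z_3\}$ and $\{z_4\}$. One split separates $\{z_2,z_3\}$ from the rest, and the other separates $\{z_4\}$ from the rest. Together they separate every pair of vertices except $z_2,z_3$, which is the only pair with no demand of 5 or more between them.

## 5. Networks with Few Distinct Demands

**Theorem 5.1.** *Consider (NRP) on a planar network whose demands take at most $q$ distinct values, with any function $g$ satisfying assumption (4). For $0<\varepsilon\le1$, we can find a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{\mathrm{poly}(q,\,\log(md^*),\,1/\varepsilon)}$.*

We first give the algorithm for positive costs with ratio at most $\Phi$. It uses $\eta=\varepsilon/4$.

**Algorithm PLANAR: for Solving System (2.2) on a Graph $H$**

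1. If $H$ has no edges, stop. If $H$ is disconnected, treat its components separately.
2. Compute the list of Theorem 3.1. Discard every $\mathcal P$ for which $H_{\mathcal P}$ has more than half of the edges of $H$.
3. For each remaining $\mathcal P$, solve (CP) by Theorem 4.2, apply the algorithm recursively to $H_{\mathcal P}$, and combine the two solutions by (4.2).
4. Truncate the combined solutions at $d^*$, and return the cheapest.

**Proof of Theorem 5.1.** We show by induction on the number of edges that the algorithm returns a feasible solution within a factor $1+\varepsilon$ of the optimum. We may assume that $H$ is connected. By Proposition 4.1(b), every combined solution is feasible.

Let $y^*$ be optimal for $H$, and define

$$\Lambda(\mathcal P)=\sum_ec_e\,g(y_e^*)\,L_e(\mathcal P)=\Lambda_1(\mathcal P)+\Lambda_2(\mathcal P),$$

where $\Lambda_1$ and $\Lambda_2$ come from the first and second terms of (3.1).

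The average of $\Lambda$ over the list is at most $\eta\,\mathrm{cost}(y^*)$. The number of edges of $H_{\mathcal P}$ is at most $\sum_eL_e(\mathcal P)$, so its average is at most $|E(H)|/4$. By Markov's inequality, fewer than half of the systems are discarded, and fewer than half have $\Lambda>2\eta\,\mathrm{cost}(y^*)$. Some system $\mathcal P$ avoids both events.

For this system, Proposition 4.1(a) bounds the value of (CP) by $\mathrm{cost}(y^*)+\Lambda_2$. The restriction of $y^*$ to $H_{\mathcal P}$ is feasible and costs at most $\Lambda_1$. By induction, the recursive solution costs at most $2\Lambda_1$. The combined solution therefore costs at most

$$\mathrm{cost}(y^*)+2\Lambda(\mathcal P)\le(1+\varepsilon)\,\mathrm{cost}(y^*).$$

The recursion has depth $O(\log 2m)$, and each call makes polynomially many further calls. By Theorems 3.1 and 4.2, the total time is $2^{\mathrm{poly}(q,\log(2md^*\Phi),1/\varepsilon)}$.

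It remains to handle arbitrary costs. If placing $d^*$ units on every zero-cost edge is feasible, that solution is optimal. Otherwise, let $\gamma>0$ be the largest value of $c_e$ on an edge used by an optimal solution $y^*\le d^*$. We try all $m$ possibilities for $\gamma$ and keep the best result. Let $c'_e$ be the point nearest to $c_e$ in the interval

$$\bigl[\varepsilon\gamma/(md^*),\ 3md^*\gamma\bigr].$$

The ratio of these costs is at most $\Phi=3(md^*)^2/\varepsilon$.

We have $\gamma\le\mathrm{OPT}$ and $g(y_e^*)\le d^*$. Hence the $c'$-cost of $y^*$ is at most $(1+\varepsilon)\mathrm{OPT}$, and also at most $md^*\gamma$. The solution found for $c'$ has $c'$-cost at most $2md^*\gamma$, so it uses no edge whose cost was lowered. Its true cost is therefore at most $(1+\varepsilon)^2\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ■

## 6. Arbitrary Demands

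We say that the facility capacities $u_1<\dots<u_t$ are *divisible* if each divides the next. The capacities 1 and $C$ proposed in [18] are an example. The following is our main result.

**Theorem 6.1.** *Consider (NRP) on a planar network, under assumptions (1) to (4), and let $0<\varepsilon\le1$. There are deterministic algorithms with the following guarantees.*

*(a) For a single facility type, we find a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{\mathrm{poly}(\log m,\,1/\varepsilon)}$. Costs and demands may be given in binary.*

*(b) For any fixed number $t$ of facility types with divisible capacities, we find a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{\mathrm{poly}(\log(md^*),\,1/\varepsilon)}$. The polynomial depends on $t$.*

*(c) For any $g$, we find in time $2^{\mathrm{poly}(\log(md^*),\,1/\varepsilon)}$ a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ that restores at least $(1-\varepsilon)d_f$ units for every edge $f$.*

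For parts (a) and (b), we must round the demands up to a few values without raising the optimal cost by much. We do so in two lemmas, which hold for all networks. They use Jain's theorem [13] in the following form.

*Let integer connectivity requirements be given for pairs of nodes, and let $\beta\in\mathbb Z_+^E$ and $x\in[0,1]^E$. If the capacities $\beta+x$ meet all the requirements, then some subset $J$ of the support of $x$ has $c(J)\le2\,c\cdot x$ and is such that $\beta+\chi^J$ meets them as well.*

This is the usual statement, with $\beta$ represented by parallel edges of cost zero.

**Lemma 6.2.** *Let $\beta\in\mathbb Z_+^E$ and $x\in\mathbb R_+^E$. If $\beta+x$ satisfies (2.1) for some integer demands, then so does $\beta+z$ for some $z\in\mathbb Z_+^E$ with $c\cdot z\le4\,c\cdot x$.*

**Proof.** After moving $\lfloor x\rfloor$ into $\beta$, we may assume that every $x_e<1$. A capacity vector $y$ restores $f$ if and only if the connectivity between the ends of $f$, counting $f$ itself, is at least $d_f+y_f$.

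Apply Jain's theorem with requirement $d_f+\beta_f$ between the ends of each edge $f$. This gives a set $J$ such that $\beta+\chi^J$ restores every $f\notin J$.

Let $x'$ agree with $x$ outside $J$ and vanish on $J$. The vector $\beta+\chi^J+x'$ dominates $\beta+x$, so it restores every edge. It therefore gives connectivity at least $d_f+\beta_f+1$ between the ends of each $f\in J$. Apply Jain's theorem to these requirements, with integer part $\beta+\chi^J$. This gives a set $J'$ disjoint from $J$ such that $\beta+\chi^J+\chi^{J'}$ restores every $f\in J$. The other edges remain restored, and $c(J)+c(J')\le4\,c\cdot x$. ■

**Lemma 6.3.** *Suppose that there are $t$ facility types with divisible capacities and $u_1=1$. Let $\nu=t(1+\log_2d^*)$, and let $1/\sigma$ be a positive integer. We can compute demands $d^+$ with $d\le d^+\le2d$ that take at most $3\nu\sigma^{-t}$ distinct values and have optimal cost at most $(1+4\nu\sigma)\mathrm{OPT}$.*

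**Proof.** By divisibility, a type is unnecessary if its price per unit exceeds that of a smaller type. We may therefore assume that $\kappa_j/u_j$ is nonincreasing in $j$. For notation only, let $u_{t+1}$ be a multiple of $u_t$ that exceeds $d^*$.

Write $d_f=\sum_{j=1}^ta_ju_j$ with integers $0\le a_j<u_{j+1}/u_j$. If every $a_j<1/\sigma$, put $d_f^+=d_f$. Otherwise, let $j$ be the largest index with $a_j\ge1/\sigma$, and let $k$ be the largest power of two with $k\le\sigma a_j$. We say that $f$ has *class* $(j,k)$. Put

$$h_f=\sum_{i>j}a_iu_i,\qquad d_f^+=h_f+\min\Bigl\{k\Bigl\lceil\frac{a_j+1}{k}\Bigr\rceil u_j,\ u_{j+1}\Bigr\}.$$

Then

$$d_f\le d_f^+\le d_f+ku_j\le 2d_f\qquad\text{and}\qquad d_f^+\le h_f+u_{j+1}. \tag{6.1}$$

There are at most $\nu$ classes. Within a class, $h_f$ takes at most $\sigma^{-(t-1)}$ values, and $\lceil(a_j+1)/k\rceil\le2/\sigma$. The unchanged demands take at most $\sigma^{-t}$ values. This proves the bound on the number of values.

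Fix an optimal installation for $d$ and a class $(j,k)$. It suffices to raise the demands of this class to $d^+$ at an extra cost of at most $4\sigma\,\mathrm{OPT}$. Let $y^{\rm hi}$ be the capacity supplied by types above $j$, and let $y^{\rm lo}$ be the remaining capacity. Put

$$\beta=k\,y^{\rm hi}/u_{j+1},\qquad x=\sigma\,y^{\rm lo}/u_j .$$

By divisibility, $\beta$ is integral. Give each edge $f$ of the class the auxiliary demand $d_f'=k(h_f/u_{j+1}+1)$, and give all other edges the auxiliary demand 0.

For $f$ in the class and a cutset $K$ containing $f$, define the integer

$$n=\frac{h_f-y^{\rm hi}(K-f)}{u_{j+1}}+1,\qquad\text{so that}\qquad d_f'-\beta(K-f)=kn .$$

If $n\ge1$, feasibility for $d$ gives

$$y^{\rm lo}(K-f)\ge(n-1)u_{j+1}+a_ju_j\ge n\,a_ju_j,$$

and so $x(K-f)\ge kn$. Thus $\beta+x$ satisfies (2.1) for $d'$.

Take $z$ from Lemma 6.2, and add $z_e$ facilities of type $j$ to each edge $e$. They cost

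$$\kappa_j\,c\cdot z\le4\sigma\,(\kappa_j/u_j)\,c\cdot y^{\rm lo}\le4\sigma\,\mathrm{OPT},$$

because every type that contributes to $y^{\rm lo}$ has price per unit at least $\kappa_j/u_j$.

Consider $K$ and $f$ again. If $n\le0$, then $y^{\rm hi}(K-f)\ge h_f+u_{j+1}$. If $n\ge1$, then $z(K-f)\ge k$, so the new capacity on $K-f$ is at least $d_f+ku_j$. In both cases (6.1) shows that the demand $d_f^+$ is met. ■

**Proof of Theorem 6.1.** It suffices to obtain the factor $1+O(\varepsilon)$.

*Part (c).* Replace each positive demand $d_f$ by $\lceil(1+\varepsilon)^i\rceil$, where $i$ is the largest integer with $(1+\varepsilon)^i\le d_f$. The new demand lies between $(1-\varepsilon)d_f$ and $d_f$, so the optimal cost does not increase. There are $O(\varepsilon^{-1}\log 2d^*)$ distinct values, and Theorem 5.1 applies.

*Part (b).* Divide all capacities and demands by $u_1$, rounding the demands up. This gives an equivalent problem with $u_1=1$. Apply Lemma 6.3 with $1/\sigma=\lceil4\nu/\varepsilon\rceil$. For fixed $t$, the number of distinct values of $d^+$ is polynomial in $\log 2d^*$ and $1/\varepsilon$. The values $g(0),\dots,g(2d^*)$ follow from the usual knapsack recursion. Now apply Theorem 5.1 to $d^+$.

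*Part (a).* We reduce the problem to instances with small demands. Assume that $p=1/\varepsilon$ is an integer with $p\ge2$, and let $M=pm$. For an offset $s\in\{0,\dots,p-1\}$ and each integer $i$, put

$$\theta_i=M^{2(s+ip)},\qquad\omega_i=\max\{1,\theta_i/M\}.$$

Band $i$ consists of the edges $f$ with $\theta_i\le d_f<\theta_{i+1}$. At most $m$ bands are nonempty. For each of them, form the instance with demands $\lceil d_f/\omega_i\rceil$ on the band and 0 elsewhere. Its largest demand is at most $M^{2p+1}$. Part (b) with $t=1$ therefore gives a $(1+\varepsilon)$-approximate solution $y^i$ in time $2^{\mathrm{poly}(\log m,1/\varepsilon)}$. The integer vector $\sum_i\omega_iy^i$ is feasible for the original problem. We return the cheapest of these vectors over the $p$ offsets.

To bound its cost, let $y^*$ be optimal. For each nonempty band $i$, put

$$z_e^i=\bigl\lfloor(1+\varepsilon)\min\{y_e^*,\theta_{i+1}\}/\omega_i\bigr\rfloor .$$

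We claim that $z^i$ is feasible for the instance of band $i$. Truncating $y^*$ at the integer $\theta_{i+1}$ preserves (2.1) for every $f$ in the band. This proves the claim when $\omega_i=1$. Otherwise $\varepsilon d_f/\omega_i\ge\varepsilon M=m$, and so

$$z^i(K-f)\ge(1+\varepsilon)d_f/\omega_i-m\ge d_f/\omega_i .$$

The left side is an integer, and the claim follows.

Edges with $y_e^*=0$ have $z^i_e=0$ for all $i$. Consider an edge with $\theta_j\le y_e^*<\theta_{j+1}$, and bound the terms of $\sum_i\omega_iz_e^i$ as follows.

* The bands below $j$ contribute at most $2(1+\varepsilon)\theta_j$ in total.
* Band $j$ contributes at most $(1+\varepsilon)y_e^*$.
* A band $i>j$ contributes only if $2y_e^*\ge\theta_i/M$, which implies $y_e^*\ge\theta_i/M^2$. This is possible only for $i=j+1$, and the contribution is then at most $(1+\varepsilon)y_e^*$.

The sum is thus always at most $4(1+\varepsilon)y_e^*$. It is at most $(1+\varepsilon)^2y_e^*$ when $M^2\theta_j\le y_e^*<\theta_{j+1}/M^2$, and for a given edge this condition fails for at most two offsets. Averaging over the offsets shows that one of them satisfies

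$$\sum_i\omega_i\,c\cdot z^i\le(1+\varepsilon)(1+9\varepsilon)\,\mathrm{OPT}.$$

Since $c\cdot y^i\le(1+\varepsilon)\,c\cdot z^i$, the proof is complete. ■

Magnanti and Wang described the convex hull exactly for parallel path networks. The standard passage from approximate optimization to approximate separation, as used by Carr and Vempala [6], gives an approximate counterpart for every planar network.

**Corollary 6.4.** *Let $P$ be the convex hull of the feasible solutions of the single facility problem on a planar network. Given a rational vector $x\ge0$ and $0<\varepsilon\le1$, in time $2^{\mathrm{poly}(\log m,1/\varepsilon)}$ we can find either an inequality that is valid for $P$ and violated by $x$, or a convex combination of feasible solutions that is at most $(1+\varepsilon)x$ in every coordinate.*

**Proof.** Apply the ellipsoid method [12] to the following system in the variables $c$:

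$$c\ge0,\qquad(1+\varepsilon)\,c\cdot x\le1,\qquad c\cdot y\ge1\ \text{ for all feasible } y\le d^*.$$

At a point $c$ that satisfies the first two conditions, run Theorem 6.1(a) with accuracy $\varepsilon/2$, and truncate its solution $y$ at $d^*$. If $c\cdot y<1$, we have a separating constraint. Otherwise, the inequality $c\cdot y'\ge1/(1+\varepsilon/2)$ holds for all $y'\in P$ and is violated by $x$, and we stop.

If we never stop, the method produces polynomially many solutions $y^1,\dots,y^k$ for which the system is already infeasible. Suppose that no convex combination of them is at most $(1+\varepsilon)x$. Then some $c\ge0$ has $\min_ic\cdot y^i>(1+\varepsilon)\,c\cdot x$. Scaling this minimum to 1 gives a solution of the infeasible system, a contradiction. The required combination therefore exists, and linear programming finds it. ■

## 7. Conclusion

We have shown that the single facility restoration problem, with no existing spare capacity, has a quasi-polynomial approximation scheme on planar networks for arbitrary costs and demands. Unless every problem in NP can be solved in quasi-polynomial time, the planar problem is therefore not APX-hard, and no such scheme exists for general networks. The method also handles length-proportional economies of scale, with the qualifications stated in Theorem 6.1(b) and (c).

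The running times are far too large for direct use, and we do not know whether a polynomial time scheme exists. The method also does not cover existing spare capacity. It pays for the rings around a path by charging what the optimal solution spends on that path, and existing capacity provides nothing to charge.
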